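# Consistent planning for moment constrained dividends without a monotonicity condition on the drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dividend problem in which the expected discounted number of dividends may not exceed $1/k$, $0<k\le1$. Christensen and Lindensjö found a subgame perfect equilibrium for this time-inconsistent problem when the drift $\mu$ and the discount rate $r$ satisfy $\sup\mu'<r$. We remove this condition. For Lipschitz coefficients with non-vanishing volatility, $\mu(0)>0$ and $\limsup_{x\to\infty}(\mu(x)-rx)<0$, a strong equilibrium exists in Markov strategies that may randomize dates and sizes and may declare zero dividends. An explicit example shows that pure equilibria need not exist. If $\mu(x)-rx$ is first non-decreasing and then strictly decreasing, the equilibrium is unique and pure. Every equilibrium loses at most a fraction $O(k)$ of the unconstrained value. If the unconstrained problem has finitely many non-degenerate bands, a pure equilibrium exists for small $k$.

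## 1. Introduction

Let the surplus of a company follow
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t-dD_t,\qquad X_0=x,$$
until it reaches $0$. Here $W$ is a Wiener process and $D$ is the non-decreasing adapted process of cumulative dividends. The filtration is assumed to carry independent randomization devices. Dividends are discounted at rate $r>0$, and $U(x)$ denotes the supremum of their expected present value.

For a policy $S$ that pays $\zeta_n$ at the dates $\tau_1<\tau_2<\dots$, with $\tau_n=\infty$ for payments that are never made, put
$$J(x;S)=\mathbb E_x\sum_n e^{-r\tau_n}\zeta_n,\qquad R(x;S)=\mathbb E_x\sum_n e^{-r\tau_n}.$$
Christensen and Lindensjö [8] introduced the constraint
$$R(x;S)\le 1/k. \tag{MC}$$
Maximizing $J$ under (MC) is time-inconsistent. They therefore also studied a game with one agent for each surplus level, in which every agent must respect (MC).

Their equilibrium theorem [8, Theorems 4.5 and 4.8] assumes that $\mu,\sigma,\mu',\sigma'$ are Lipschitz, $\sigma^2>0$, $\mu(0)>0$, $k\le1$ and $\sup\mu'<r$. It states that paying down to $a$ whenever $X\ge b$ is a strong equilibrium, where
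$$g(a)=(1-k)g(b),\qquad g'(b)(b-a)=g(b)-g(a),\qquad 0\le a<b, \tag{1.1}$$
and $g$ is the fundamental solution defined in Section 2. The condition on $\mu'$ makes
$$f(x):=\mu(x)-rx$$
strictly decreasing. Relaxing it is left open in [8, Appendix A], and uniqueness of the equilibrium is not established there.

We assume only that $\mu,\sigma$ are Lipschitz, $\sigma^2>0$, $\mu(0)>0$, $k\le 1$ and $\limsup_{x\to\infty}f(x)<0$. Under these assumptions we prove the following.

1. A strong equilibrium exists in mixed Markov strategies (Theorem 3.6). These may randomize dates and sizes, and may declare a dividend of size zero, which counts in (MC).
2. The theorem is false for pure strategies, even if all assumptions of [8] other than $\mu'<r$ are kept (Theorem 5.1).
3. If $f$ is non-decreasing and then strictly decreasing, the strategy (1.1) is the only equilibrium, pure or mixed (Theorem 3.7). This includes the setting of [8].
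4. Every equilibrium value is at least $(1-Ck)U$. In the situation of item 3, and if $f$ has a negative derivative at the optimal barrier, we find the exact loss, which is of order $k^2$ (Theorem 4.1).
5. If the unconstrained problem has finitely many non-degenerate bands, a pure equilibrium exists for all small $k$ (Theorem 4.2).

Section 2 collects the assumptions and tools. Section 3 treats existence and uniqueness, Section 4 small values of $k$, and Section 5 the example. Appendix A discusses the limits of the results, and Appendix B contains the remaining proofs.

### 1.1 Background and related literature

The unconstrained problem with $\mu'\le r$ was solved in [14]. Hump-shaped $f$ appears in [1], and relaxations of $\mu'\le r$ under fixed transaction costs are studied in [2]. Consistent planning goes back to Strotz [15], and strong equilibria to [12]. Recent work on equilibrium dividends, such as [5, 6], concerns time-inconsistency caused by discounting. For the game under (MC), the closest result we know of remains [8].

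Randomizing Markov stopping rules through local times is an idea we take from [4, 11]. Existence of such equilibria in two-player wars of attrition is proved in [9, 11]. Stopping under an expectation constraint is treated in [7] by means of necessary conditions and a verification theorem. That pure equilibria may fail to exist in time-inconsistent stopping is shown in [16].

In the present game the actions available to one agent depend on the strategies of the others, as in Debreu [10]. Our existence proof uses penalization, a classical tool for obstacle problems [3]. We penalize the equations for $J$ and $R$ at two different rates.

## 2. Model formulation and preliminaries

The following holds throughout, and $k\in(0,1]$.

**Assumption 2.1.**

- (B.1) $\mu$ and $\sigma$ are Lipschitz on $[0,\infty)$, and $\sigma^2>0$.
- (B.2) $\mu(0)>0$.
- (B.3) There are $\bar x,\varepsilon_0>0$ such that $f\le-\varepsilon_0$ on $[\bar x,\infty)$.

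Put $\kappa=1/k-1$, $F=\sup f\in(0,\infty)$, $s(x)=\exp(-\int_0^x2\mu/\sigma^2)$, $m=2/(\sigma^2s)$, and
$$\mathcal Lu=\tfrac12\sigma^2u''+\mu u'-ru=\tfrac1m(u'/s)'-ru .$$
Thus $\mathcal Lx=f$. Solutions of $\mathcal Lu=0$ are called *harmonic*. Let $g$ be harmonic with $g(0)=0$ and $g'(0)=1$. Then $g'>0$, because $(g'/s)'=rmg$. The function $w=g/g'-x$ satisfies
$$\tfrac12\sigma^2g''=(rw-f)g',\qquad w'=-gg''/(g')^2. \tag{2.1}$$
In particular $g''(0)<0$, so we can fix $\xi_1\in(0,\bar x)$ with $g(\xi_1)<\xi_1$.

A finite function $u$ on an open interval is *superharmonic* if, on each compact subinterval, it dominates the harmonic function with the same end values. Equivalently, $u$ is continuous and
$$\nu_u:=rmu\,dx-d(u'/s)$$
is a non-negative Radon measure. This says that $u-r\int s\int mu$ is concave as a function of the scale $\int s$. Elementary properties of concave functions, and the Itô–Tanaka formula [13, Chapter VI], therefore give the following standard facts.

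- **(F1)** $u'(x-)\ge u'(x+)$. If $u\ge0$ is superharmonic on $(0,b)$, then $u/g$ is non-increasing.
- **(F2)** A uniformly bounded sequence of superharmonic functions is locally equi-Lipschitz. If $u_n\to u$ locally uniformly, then $u$ is superharmonic and $\nu_{u_n}\to\nu_u$ vaguely. If also $x_n\to x$, all limit points of $u_n'(x_n\pm)$ lie in $[u'(x+),u'(x-)]$.
- **(F3)** Let $\ell^y$ be the local time of the uncontrolled process with respect to $m(y)dy$, and put $A^\nu_t=\int\ell^y_t\,\nu(dy)$. Then $e^{-rt}u(X_t)+\int_0^te^{-rv}dA^{\nu_u}_v$ is a local martingale until $X$ leaves the interval.

**Lemma 2.2.**

1. For every policy $S$, $J(x;S)\le x+F/r$ and $J(0+;S)=0$.
2. For every $z\ge\bar x$ there is $B(z)>z$ such that $\mathcal Lu=-f$ has no solution $u:[z,B(z)]\to[0,F/r]$.

Put $B=B(\bar x)$. The next condition is used only where stated. It holds with $x^\circ=0$ in the setting of [8].

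> **(S)** For some $x^\circ\ge0$, $f$ is non-decreasing on $[0,x^\circ]$ and strictly decreasing on $[x^\circ,\infty)$.

**Lemma 2.3.** Under (S) there is $x^*>x^\circ$ such that $g''<0$ on $[0,x^*)$ and $g''>0$ on $(x^*,\infty)$. Moreover, (1.1) has at most one solution.

## 3. Time-consistent solution

**Definition 3.1.** A *mixed Markov strategy* $S=(\Gamma,\Lambda,Q)$ consists of:

- a set $\Gamma$, closed in $(0,\infty)$, with complement $\mathcal W=(0,\infty)\setminus\Gamma$;
- a locally finite measure $\Lambda$ on $\mathcal W$;
- a Borel family of probability measures $Q_x$ on $[0,x]\setminus\Gamma$, indexed by $x\in P:=\Gamma\cup\operatorname{supp}\Lambda$.

Until ruin, a dividend is declared as soon as $X$ is in $\Gamma$, or the increase of $A^\Lambda$ since the previous dividend (or since time $0$) exceeds a fresh standard exponential variable. If the surplus is then $x$, the surplus after the dividend is drawn from $Q_x$. A dividend of size zero is called *nominal*.

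The strategy is *pure* if $\Lambda=0$ and every $Q_x$ is a Dirac measure. These are the strategies of [8], and their dividends are strictly positive.

For a given strategy we write $J=J(\cdot;S)$, $R=R(\cdot;S)$ and $K(x)=J(x)-x$. All three vanish at $0$. The following is [8, Definitions 4.2 and 4.7], where we take $T_h$ to be the exit time of the uncontrolled process from $(x-h,x+h)$.

**Definition 3.2.** A pure strategy is a *pure equilibrium* if, for all $x>0$,
$$R(x)\le1/k, \tag{EqI}$$
$$\liminf_{h\downarrow0}\frac{J(x)-\mathbb E_x\,e^{-rT_h}J(X_{T_h})}{\mathbb E_xT_h}\ge0, \tag{EqII}$$
$$K(x)\ge K(y)\quad\text{for all }y\in[0,x]\text{ with }R(y)\le\kappa. \tag{EqIII}$$
It is *strong* if the numerator in (EqII) is non-negative for all small $h$.

If sizes may be random, agents should also be allowed to deviate to random sizes. With $q$ ranging over probability measures on $[0,x]$, let
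$$M(x)=\sup\Big\{\int K\,dq:\int R\,dq\le\kappa\Big\}.$$
When $J$ is superharmonic, let
$$Z=\{x>0:\ K'(x+)>0\text{ and }K(y)<K(x)\text{ for all }y<x\}.$$

**Definition 3.3.** A mixed Markov strategy is a *mixed equilibrium* if:

- (E1) $R\le1/k$, and $\int R\,dQ_x\le\kappa$ for $x\in P$;
- (E2) $J$ is superharmonic on $(0,\infty)$;
- (E3) $K\ge M$, and $K(x)=\int K\,dQ_x$ for $x\in P$;
- (E4) $P\cap Z=\emptyset$.

A mixed equilibrium satisfies (EqI)–(EqIII) as written, and it is strong by (F3). In particular, a pure strategy that is a mixed equilibrium is a pure equilibrium. Below, *equilibrium* means either of the two notions.

**Lemma 3.4.** Every equilibrium has the following properties.

1. $0\le K\le F/r$, and $J$ is superharmonic on $(0,\infty)$ and harmonic on $\mathcal W$. Hence the equilibrium is strong, and
$$(K'/s)'=m\psi\ \text{ on }\mathcal W,\qquad\text{where }\psi:=rK-f. \tag{3.1}$$
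2. If $x\in P$, then $\int R\,dQ_x\le\kappa$, $\int K\,dQ_x=K(x)$, $x\notin Z$, and $K\ge K(x)$ on $[x,\infty)$.
3. $K\in C^1[0,\infty)$, $K'(0)>0$, and $K'=0$ on $\Gamma$.
4. $[B,\infty)\subset\Gamma$.

The next result reduces existence to an analytic problem, in which $L$ stands for $kR$.

**Proposition 3.5.** Let $K,L$ be bounded and continuous on $[0,\infty)$, with $K(0)=L(0)=0$, $0<L\le1$ on $(0,\infty)$, and $L=1$ near infinity. Suppose that $J=x+K$ and $L$ are superharmonic on $(0,\infty)$. Define $M$ and $Z$ from $K$ and $R=L/k$, and suppose that
$$K\ge M,\qquad(1-L)\nu_J=0,\qquad\operatorname{supp}\nu_L\subset\{K=M\}\setminus Z. \tag{3.2}$$
Put $\Gamma=\{L=1\}$ and $\Lambda=\nu_L/\min(k,1-L)$ on $\mathcal W$. Then there is a Borel family $(Q_x)_{x\in P}$ such that $Q_x=\delta_x$ if $L(x)\le1-k$, while otherwise $Q_x$ is carried by at most two points of $[0,x)\setminus\Gamma$ and
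$$\int L\,dQ_x=1-k,\qquad\int K\,dQ_x=K(x). \tag{3.3}$$
For any such family, $S=(\Gamma,\Lambda,Q)$ is a mixed equilibrium with $J(\cdot;S)=J$ and $R(\cdot;S)=L/k$.

**Theorem 3.6 (Existence).** Under Assumption 2.1, a mixed equilibrium exists for every $k\in(0,1]$. It can be chosen so that $R$ is continuous and $\Gamma=\{R=1/k\}$, and so that at each $x\in P$ with $R(x)>\kappa$ the dividend is strictly positive and takes at most two values.

*Proof.* We construct $K$ and $L$ as in Proposition 3.5.

*Step 1: a penalized system.* Let $I=[0,B+1]$, and let $\mathcal C$ be the closed convex set of pairs $(K,L)\in C(I)^2$ with $K(0)=L(0)=0$ and $0\le L\le1$. For $k<1$ define $M$ from $K$ and $R=L/k$. For $k=1$ put $M=0$. Then $M$ is non-decreasing and
$$0\le M(x)\le\max_{[0,x]}K. \tag{3.4}$$

The map $(K,L)\mapsto M$ is continuous in the uniform norm. Indeed, let $k<1$ and change $K$ and $L$ by at most $\varepsilon$. A measure with $\int L\,dq\le1-k$ satisfies the new constraint after being mixed with $\delta_0$, the latter with weight $\varepsilon/(1-k+\varepsilon)$. Hence $M$ drops by at most $\varepsilon+\varepsilon\|K\|/(1-k)$, and the argument is symmetric. Applying this to $(K(\cdot\wedge x),L(\cdot\wedge x))$ shows that $M$ is also continuous in $x$.

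Given $n\in\mathbb N$ and $(K,L)\in\mathcal C$, put $p=\min\{1,(M-K)^+\}$ and solve the linear equations
$$\mathcal L\tilde K=-f-np,\qquad\mathcal L\tilde L=-n^2p\,(1-\tilde L) \tag{3.5}$$
with zero values at both ends of $I$. The maximum principle gives $0\le\tilde L\le1$. The solutions depend continuously on $p$ and, for fixed $n$, stay bounded in $C^2(I)$. Schauder's theorem therefore gives a fixed point $(K_n,L_n)$, with associated $M_n$ and $p_n$. The functions $J_n=x+K_n$ and $L_n$ are superharmonic and non-negative, and
$$\nu_{J_n}=np_nm\,dx,\qquad(1-L_n)\nu_{J_n}=\tfrac1n\nu_{L_n}. \tag{3.6}$$

*Step 2: bounds.* At a positive maximum of $K_n$ we have $p_n=0$ by (3.4), so $rK_n\le f$ there. At a negative minimum we have $np_n\le-f$ and $p_n\ge\min(1,|K_n|)$. Hence, for large $n$,
$$-\max_I|f|/n\le K_n\le F/r.$$

By (F1), $J_n'(0)\ge J_n(\xi_1)/g(\xi_1)\ge\gamma_0$ for large $n$, where $\gamma_0\in(1,\xi_1/g(\xi_1))$ is fixed. Choose $\xi_0\in(0,\xi_1)$ with $\gamma_0g'>1$ on $[0,\xi_0]$. Up to the first zero of $K_n'$ we have $p_n=0$ by (3.4), and so $J_n=J_n'(0)g$. That zero therefore lies beyond $\xi_0$. Thus $J_n$ and $L_n$ are bounded multiples of $g$ on $[0,\xi_0]$.

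By (F2), a subsequence of $(K_n,L_n)$ converges locally uniformly on $[0,B+1)$ to a pair $(K,L)$, and $M_n$ converges to the corresponding $M$. The functions $J=x+K$ and $L$ are superharmonic, $0\le K\le F/r$, and
$$K'>0\text{ on }[0,\xi_0),\quad\text{with }\xi_0\text{ independent of }k. \tag{3.7}$$

*Step 3: (3.2) holds on $(0,B+1)$.* By (F2), the measures $\nu_{J_n}$ and $\nu_{L_n}$ have locally bounded mass. The first identity in (3.6) then forces $(M-K)^+=0$, and the second gives $(1-L)\nu_J=0$.

If $K(x)>M(x)$, then $p_n=0$ near $x$ for large $n$, so $x\notin\operatorname{supp}\nu_L$.

Let $x\in Z$. By (F2) there is $\eta>0$ such that $K_n'>0$ on $[x-\eta,x+\eta]$ for large $n$. Since $\max_{[0,x-\eta]}K<K(x)$, for large $n$ the function $K_n$ equals its running maximum on a fixed smaller neighbourhood of $x$. There $p_n=0$ by (3.4), so again $x\notin\operatorname{supp}\nu_L$.

*Step 4: extension.* There is $d\in(\bar x,B)$ with $L(d)=1$. Otherwise $\mathcal LK=-f$ on $(\bar x,B)$, contrary to Lemma 2.2. A harmonic function has no positive interior maximum, so $d\in\operatorname{supp}\nu_L$ and $K(d)=M(d)$. Since $K\ge M$ and $M$ is non-decreasing, $K'(d-)\ge K'(d+)\ge0$. Also $L'(d-)\ge0$.

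Redefine $K=K(d)$ and $L=1$ on $[d,\infty)$. Beyond $d$ we have $\mathcal LJ=f-rK(d)<0$ and $\mathcal LL=-r$, and any kinks at $d$ are concave. So both functions are superharmonic on $(0,\infty)$. No new values of the pair $(K,L)$ appear beyond $d$, so $M=M(d)=K$ there. Also $Z\cap[d,\infty)=\emptyset$. Thus (3.2) holds on $(0,\infty)$.

Finally, $L>0$ on $(0,\infty)$ by (F1). This also shows that $M=0$ is the correct value when $k=1$. Proposition 3.5 completes the proof. ∎

**Theorem 3.7 (Uniqueness).** Suppose that Assumption 2.1 and (S) hold, and let $k\in(0,1]$. Then (1.1) has exactly one solution $(a,b)$, and $a<x^*<b$. The strategy $\Gamma=[b,\infty)$, $\Lambda=0$, $Q_x=\delta_a$ is the unique pure equilibrium and the unique mixed equilibrium. Its value is $g(x)/g'(b)$ for $x\le b$ and $x+w(b)$ for $x\ge b$.

*Proof.* Take any equilibrium and let $b=\min\Gamma$. By Lemma 3.4, $0<b<\infty$ and $J=g/g'(b)$ on $[0,b]$. The measure $Q_b$ is carried by $[0,b)$ and $\int K\,dQ_b=K(b)$, so $K$ is not strictly increasing on $[0,b]$. Hence $b>x^*$.

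Since $K'(0)>0$, Lemma 2.3 gives $\bar y\in(0,x^*)$ with $K'>0$ on $[0,\bar y)$ and $K'<0$ on $(\bar y,b)$. By Lemma 3.4(2), $P$ misses both $(0,\bar y)\subset Z$ and $[\bar y,b)$. Therefore $R=\rho g$ on $[0,b]$ for some $\rho>0$.

Let $a\in[0,\bar y)$ satisfy $K(a)=K(b)$. We have $K>K(b)$ on $(a,b)$, so (EqIII) gives $R>\kappa$ there. Thus $R(a)\ge\kappa$. The ratio
$$K'/R'=\rho^{-1}\big(1/g'(b)-1/g'\big)$$
decreases strictly on $[0,\bar y]$ and is non-positive on $[\bar y,b]$. With $\lambda=K'(a)/R'(a)>0$, it follows that $a$ is the only maximizer of $K-\lambda R$ on $[0,b]$. For every $q$ on $[0,b]$ with $\int R\,dq\le\kappa$ we obtain
$$\int K\,dq\le K(a)+\lambda(\kappa-R(a))\le K(b), \tag{3.8}$$
and equality throughout requires $q=\delta_a$ and $R(a)=\kappa$. Applying this to $Q_b$ gives $R(a)=\kappa$ and $R(b)=1+\kappa$. Together with $K(a)=K(b)$, this is (1.1).

For $x\ge b$, Lemma 3.4(2), (2.1) and (S) give
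$$rK(x)\ge rK(b)=rw(b)>f(b)\ge f(x).$$
On a component of $\mathcal W$ in $(b,\infty)$, the function $K'/s$ would increase strictly by (3.1), yet vanish at both ends. So $\Gamma=[b,\infty)$, $\Lambda=0$, and $K$ is constant on $\Gamma$. Now (3.8) gives $Q_x=\delta_a$ for all $x\ge b$.

By Lemma 2.3 at most one strategy has this form. A mixed equilibrium exists by Theorem 3.6, so it is this pure strategy, which is then also a pure equilibrium. ∎

### 3.1 Motivation of the equilibrium definition and discussion

The agent at $x$ either waits, or declares a dividend and chooses the law $q$ of the remaining surplus. Given the behaviour of the other agents, a declaration respects (MC) exactly when $1+\int R\,dq\le1/k$. Agents may randomize between waiting and such admissible declarations.

Condition (E1) says that every action used is admissible. By (E2), postponing dividends until a stopping time never helps. Condition (E3) says that no admissible declaration improves on the strategy, and that the declarations actually made are optimal.

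At a point of $Z$, every positive dividend is strictly worse than waiting, so a declaration there could only serve to use up the constraint. Condition (E4) forbids this. For strategies without nominal dividends it already follows from (E3).

## 4. Sensitivity with respect to $k$

Convergence of the equilibrium value to $U$ as $k\downarrow0$ is shown in [8, Theorem 4.9] for $\sup\mu'<r$. The speed is examined there only numerically [8, Section 5.1].

**Theorem 4.1.** Let Assumption 2.1 hold.

1. There is $C=C(\mu,\sigma,r)$ such that $(1-Ck)U\le J\le U$ for every $k\in(0,1]$ and every equilibrium.
2. If (S) holds and $\mu$ is differentiable at $x^*$ with $\mu'(x^*)<r$, then for each $x>0$,
$$\lim_{k\downarrow0}\frac{U(x)-J(x)}{k^2}=\frac{(r-\mu'(x^*))\,U(x^*)^2}{9\sigma^2(x^*)}\;U(x\wedge x^*).$$

The next condition allows the unconstrained problem to have any finite number of dividend bands.

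> **(N)** $U\in C^1(0,\infty)$, and $\{U'=1\}=\bigcup_{i=1}^N[x_i,c_i]$ with $0<x_1<c_1<x_2<\dots<x_N<c_N=\infty$. For each $i$, we have $f(x)<r(U(x)-x)$ on $(x_i,c_i]$, and $f$ is strictly decreasing near $x_i$.

Infinite endpoints are understood to be excluded from intervals.

**Theorem 4.2.** Let Assumption 2.1 and (N) hold. For all sufficiently small $k$ there is a pure equilibrium that is also a mixed equilibrium. It has $\Gamma=\bigcup_{i=1}^N[b_i,e_i]$ with $e_N=\infty$, and it pays down to a fixed level $a_i$ on $[b_i,e_i]$. Moreover $a_i,b_i\to x_i$ as $k\downarrow0$.

## 5. An example

Let $r>0$ and a constant $\sigma>0$ be arbitrary. Put
$$u=(x-2)(x-3),\qquad\pi=(x-1)u^2,\qquad g=36+2x+\pi,\qquad\mu=\frac{rg-\frac12\sigma^2g''}{g'}.$$
We have $\pi'>0$ on $[0,1]$ and on $(3,\infty)$, and $\pi'(3/2)=-15/16$. Moreover,
$$\pi'\ge-((x-1)u')^2\ge-(9/8)^2\ \text{ on }[1,2],\qquad\pi'\ge-4|uu'|\ge-2/5\ \text{ on }[2,3].$$
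Hence $g'>0$. By Rolle's theorem all three zeros of $\pi''$ lie in $(1,3)$, so $g''<0$ on $[0,1]$ and $g''>0$ on $[3,\infty)$.

The drift $\mu$ is rational without poles in $[0,\infty)$, with $\mu(0)>0$ and $\mu'(x)\to r/5$ as $x\to\infty$. Thus Assumption 2.1 holds, and so does every assumption of [8] except that $\mu'<r$ everywhere. Since $g(0)=0$ and $\mathcal Lg=0$, $g$ is the fundamental solution up to an irrelevant factor. Its values at $1,2,3$ are $38,40,42$.

**Theorem 5.1.** In this model there is no pure equilibrium for $1/20<k<2/21$. For these $k$ there is a mixed equilibrium with $\Gamma=[3,\infty)$, $\Lambda$ a positive multiple of $\delta_2$, and $Q_x=\delta_1$.

*Proof.* The condition on $k$ means that $38/42<1-k<38/40$.

*Non-existence.* Suppose there is a pure equilibrium. Let $b=\min\Gamma$ and $Q_b=\delta_a$. On $[0,b]$, $R$ is proportional to $g$ and $J=g/\theta$ for some $\theta>0$. By Lemma 3.4 and (F1), $J\le g/\theta$ everywhere. Put $\varepsilon=2-\theta$ and
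$$G=g-\theta x=36+\pi+\varepsilon x.$$
Since $R(a)\le\kappa$, (EqIII) shows that $G$ is non-decreasing on $[0,a]$ and that $G\ge G(a)=G(b)$ on $[a,\infty)$. If $R(a)<\kappa$, (EqIII) would make the polynomial $G$ constant just to the right of $a$. So $R(a)=\kappa$, and $g(a)/g(b)=1-k$.

We have $a<2$. Otherwise $G'(3/2)\ge0$ gives $\varepsilon\ge15/16$, so $G$ increases strictly on $[2,\infty)$, contrary to $G(b)=G(a)$.

Suppose $\varepsilon\ge0$. Then $G$ increases strictly on $[0,1]$ and $G\ge G(1)$ afterwards, so $a\ge1$.

- If $\varepsilon>0$, then $G>G(2)\ge G(a)$ on $(2,\infty)$. Hence $b\le2$ and $g(a)/g(b)\ge38/40$.
- If $\varepsilon=0$, then $a=1$ and $b\in\{2,3\}$. Hence $g(a)/g(b)\in\{38/40,\,38/42\}$.

Suppose $\varepsilon<0$. Then $G>G(3)\ge G(a)$ on $[1,3)$, so $a<1$ and $b\notin[1,3)$. The point $b$ is a local minimizer of $G$, which is strictly concave on $[0,1]$. Hence $b\ge3$ and $g(a)/g(b)<38/42$.

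Every case contradicts the choice of $k$.

*The mixed equilibrium.* Put $K=18+\pi/2$ on $[0,3]$ and $K=18$ afterwards. Let $L=(1-k)g/38$ on $[0,2]$ and $L=1$ on $[3,\infty)$, and interpolate harmonically on $[2,3]$. The two bounds on $k$ give $L(2)<1$ and a strictly concave kink at $2$. So $L$ is superharmonic, $\{L=1\}=[3,\infty)$, and $\operatorname{supp}\nu_L=\{2\}\cup[3,\infty)$. This set misses $Z$.

The function $J=x+K$ is $C^1$ and equals $g/2$ on $[0,3]$. On $(3,\infty)$, (2.1) gives $f<rw\le rw(3)=18r$. So $J$ is superharmonic.

We claim that
$$K\le18+\lambda(L-(1-k)),\qquad\text{where }\lambda=\frac{38}{3(1-k)}.$$
On $[0,2]$ this reads $(x-1)(u^2-4)\le0$, which is true. On $[2,3]$, comparing end values gives $L\ge L(2)g/42$. It therefore suffices that $\frac{23}{2}\pi\le2+40(x-2)$, which holds because $\pi\le1/8$ there. On $[3,\infty)$ the claim is clear.

Thus $M\le18$. Since $L(1)=1-k$, we get $M=18\le K$ on $[1,\infty)$, with equality on $\operatorname{supp}\nu_L$. On $[0,1]$, $K$ increases, so $K\ge M$. Proposition 3.5 now applies with $Q_x=\delta_1$. ∎

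## Appendix A. Model discussion

Condition (B.3) cannot be replaced by $\sup f<\infty$. Take $\mu(x)=1+rx$ and constant $\sigma$. The first computation in the proof of Lemma 2.3 shows that $g$ is strictly concave. Parts 1–3 of Lemma 3.4 remain valid, since they use (B.3) only through $F<\infty$. If $\Gamma\neq\emptyset$, then $K$ increases strictly up to $\min\Gamma$, contrary to part 2. If $\Gamma=\emptyset$, then $K$ is non-negative and strictly concave, so $Z=(0,\infty)$ and nothing is paid, contrary to $K\ge0$. So no equilibrium exists.

Theorem 5.1 shows that the class of pure strategies has to be enlarged, and in that example random dates suffice. We do not prove that random sizes and nominal dividends can always be avoided. They do not occur in the equilibria of Theorems 3.7, 4.2 and 5.1. We make no uniqueness claim without (S), and we do not treat $\mu(0)\le0$.

## Appendix B. Proofs

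**Proof of Lemma 2.2.** (1) Let $v_1=C(1-e^{-\gamma x})$. Choose $\gamma$ with $\frac12\sigma^2\gamma\ge|\mu|+1$ on $[0,1]$, and then $C$ with $C\gamma e^{-\gamma}\ge F$ and $v_1(1)>F/r$. Then $\mathcal L(x+v_1)\le0$ on $[0,1]$, and $\mathcal L(x+F/r)\le0$ everywhere. So $v=\min(v_1,F/r)$ is non-decreasing and $x+v$ is superharmonic. By (F3), the sum of $e^{-rt}(X_t+v(X_t))$ and the discounted dividends paid so far is a non-negative supermartingale. Hence $J\le x+v$.

(2) The coefficients grow at most linearly, so $\mathcal L(1+x)^{\pm\alpha}\le0$ for some small $\alpha>0$. A solution $u:[z,z']\to[0,F/r]$ has $\mathcal Lu\ge\varepsilon_0$. By the maximum principle,
$$u(x)\le-\frac{\varepsilon_0}r+\frac{F+\varepsilon_0}r\Big[\Big(\frac{1+z}{1+x}\Big)^\alpha+\Big(\frac{1+x}{1+z'}\Big)^\alpha\Big].$$
For large $z'$ the right side is negative at $1+x=\sqrt{(1+z)(1+z')}$. ∎

**Proof of Lemma 2.3.** Put $h=f-rw$ and $\beta=2rg/(\sigma^2g')$. By (2.1), $g''$ has the sign of $-h$, and $(he^{\int\beta})'=f'e^{\int\beta}$ almost everywhere. So $he^{\int\beta}$ starts at $\mu(0)>0$, is non-decreasing up to $x^\circ$, and decreases strictly afterwards. If it stayed positive, we would have $w'\ge0$ and $f>rw\ge0$, contrary to (B.3). This gives $x^*$.

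Any solution of (1.1) has $b>x^*$. Let $t_b$ be the tangent line of $g$ at $b$. The function $g-t_b$ is positive on $[x^*,b)$ and strictly concave on $[0,x^*]$. It therefore has at most one zero $a(b)$ in $[0,b)$, and it is positive on $(a(b),b)$. If $x^*<b_1<b_2$, then $t_{b_2}<t_{b_1}$ on $[0,b_1]$, so $a(b_2)<a(b_1)$ whenever both exist. Thus $g(a(b))/g(b)$ is strictly decreasing in $b$. ∎

**Proof of Lemma 3.4.** The bounds on $K$ follow from (EqIII) with $y=0$ and from Lemma 2.2.

*Pure equilibria.* On $\mathcal W$, $J$ is harmonic by the strong Markov property. Let $x\in\Gamma$ and $Q_x=\delta_y$. Then $y<x$, $K(y)=K(x)$ and $R(y)=R(x)-1\le\kappa$. By (EqIII), $K\ge K(x)$ on $[y,\infty)$. This proves part 2, and shows that $K$ has a local minimum at each point of $\Gamma$. In particular $J$ is lower semicontinuous.

Suppose that $J$ fails to dominate the harmonic function $v$ with the same end values on some compact interval. Then $J-v$ attains a minimum $-\gamma<0$ at an interior point $x$, and
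$$\mathbb E_x\,e^{-rT_h}J(X_{T_h})-J(x)\ge\gamma\,(1-\mathbb E_xe^{-rT_h})\sim\gamma r\,\mathbb E_xT_h\qquad(h\downarrow0).$$
This contradicts (EqII), so $J$ is superharmonic. The local minimum property and (F1) now give $K'=0$ on $\Gamma$.

*Mixed equilibria.* Part 2 follows from (E1), (E3) and (E4), because $Q_x$ is admissible for every agent $z\ge x$.

By (E3), $J(x)=\mathbb E_xe^{-r\tau_1}J(X_{\tau_1})$. Let $x\in\mathcal W$, and let $T$ be the exit time of the uncontrolled process from a compact neighbourhood of $x$ in $\mathcal W$. By (E2) and (F3), $A^{\nu_J}_{\tau_1\wedge T}=0$ almost surely. Given the uncontrolled path, $\tau_1>T$ has probability $\exp(-A^\Lambda_T)>0$. So $A^{\nu_J}_T=0$ almost surely, and $\nu_J$ vanishes near $x$.

Let $x\in\Gamma$. By part 2, $K'(x+)\ge0$. Suppose that $K'(x-)>0$, and choose $\eta>0$ with $K<K(x)$ on $[x-\eta,x)$. Since $\int K\,dQ_x=K(x)$, some $y_0<x-\eta$ has $K(y_0)\ge K(x)$.

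Then $R\ge\kappa$ on $(x-\eta,x)$. Otherwise an agent $y$ in this interval with $R(y)<\kappa$ would gain from $(1-\varepsilon)\delta_y+\varepsilon\delta_{y_0}$ for small $\varepsilon$. Consequently, conditioning $Q_x$ on $[0,x-\eta]$ gives a measure $q$ with $\int R\,dq\le\kappa$ and $\int K\,dq\ge K(x)>K(x-\eta)$. This contradicts (E3). So $K'(x-)\le0$, and (F1) gives $K'(x)=0$.

*Both cases.* Being superharmonic and differentiable, $J$ is $C^1$ on $(0,\infty)$. By (F1), $J\ge(\xi_1/g(\xi_1))g$ on $(0,\xi_1]$. Since $J(0+)=0$, the concavity property in Section 2 gives
$$\lim_{x\downarrow0}J'(x)=\lim_{x\downarrow0}J(x)/x>1.$$
So $\Gamma$ stays away from $0$, $J$ is a multiple of $g$ near $0$, and $K'(0)>0$.

By Lemma 2.2(2), $\Gamma$ is unbounded and meets $[\bar x,B]$. A component of $\mathcal W$ inside $(\bar x,\infty)$ is therefore bounded. On it $K'/s$ would increase strictly by (3.1), yet vanish at both ends. This proves part 4. ∎

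**Proof of Proposition 3.5.** A harmonic function has no positive interior maximum, so $\Gamma\subset\operatorname{supp}\nu_L$. Hence $P=\operatorname{supp}\nu_L$, and $K=M$ on $P$.

*Construction of $Q$.* If $k=1$, then $M=0$ and $Q_x=\delta_0$ works. Let $k<1$, and let $x\in P$ with $L(x)>1-k$. The function
$$t\mapsto\max\Big\{\int K\,dq:\ q\text{ on }[0,x],\ \int L\,dq\le t\Big\}$$
is concave and non-decreasing. A supergradient $\lambda\ge0$ at $1-k$ gives
$$K(y)\le M(x)+\lambda(L(y)-(1-k)),\qquad0\le y\le x. \tag{B.4}$$
Let $q$ attain $M(x)$. It is carried by the set where (B.4) is an equality.

If $\lambda>0$, then $\int L\,dq=1-k$. So the equality set contains points $y_1,y_2$ with $L(y_1)\le1-k\le L(y_2)$, and a mixture of them satisfies (3.3). The equality set contains no $y$ with $L(y)>1-k$ and $K(y)\le M(x)$. Thus it misses $\Gamma\cup\{x\}$.

If $\lambda=0$, some $y_0<x$ has $L(y_0)\le1-k$ and $K(y_0)=M(x)$. By (B.4) and $K\ge M$, we get $K=M(x)$ on $[y_0,x]$. Take $\delta_y$, where $y\in[y_0,x)$ satisfies $L(y)=1-k$.

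To make a Borel choice, fix for each rational $t$, when possible, a measure $q^t$ on at most two points of $[0,t]\setminus\Gamma$ with $\int L\,dq^t=1-k$ and $\int K\,dq^t=M(t)$. Let $Q_x=q^t$ for the first $t<x$, in an enumeration of the rationals, for which $q^t$ exists and $M(t)=K(x)$. By the construction above, every rational slightly below $x$ qualifies.

*Identification of $R$ and $J$.* Put $\bar L=\min(k+L,1)$ and $A=A^\Lambda$. Then $\bar L(x)=k+\int L\,dQ_x$ on $P$, and $\nu_L=(\bar L-L)\Lambda$ on $\mathcal W$. By (F3) and the product rule,
$$e^{-rt-A_t}L(X_t)+\int_0^te^{-rv-A_v}\bar L(X_v)\,dA_v$$
is a bounded martingale until the uncontrolled process leaves the bounded set $\mathcal W$. Since $L=\bar L$ on $\Gamma$ and $L(0)=0$, we obtain
$$L(x)=\mathbb E_x\,e^{-r\tau_1}\bar L(X_{\tau_1})=\mathbb E_x\,e^{-r\tau_1}\big(k+L(X_{\tau_1+})\big).$$
For $x\in\Gamma$ this identity is trivial. Iteration gives
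$$L(x)=k\sum_{i\le n}\mathbb E_xe^{-r\tau_i}+\mathbb E_x\,e^{-r\tau_n}L(X_{\tau_n+}).$$
The series therefore converges. Hence $\mathbb E_xe^{-r\tau_n}\to0$, $\tau_n\to\infty$, and $R(\cdot;S)=L/k$.

Next, $J$ is harmonic and bounded on $\mathcal W$, and $J(z)=\int(z-y+J(y))\,Q_z(dy)$ for $z\in P$. So
$$J(x)=\mathbb E_x\,e^{-r\tau_1}\big(\zeta_1+J(X_{\tau_1+})\big).$$
On iterating, the remainder tends to zero because $X_{\tau_n+}\in\mathcal W\cup\{0\}$. Thus $J(\cdot;S)=J$. Conditions (E1)–(E4) now follow from the hypotheses and the choice of $Q$. ∎

**Proof of Theorem 4.1.** (1) Clearly $J\le U$. By taking $C\ge2$ we may assume $k\le1/2$. Let $(y_1,y_2)$ be a component of $\{K'<0\}$, of length $\Delta$. By Lemma 3.4 it lies in $(0,B)$ and misses $P$, and $K'$ vanishes at its ends. The constants below depend only on $r$, on the bounds for $s$ and $m$ on $[0,B]$, and on the Lipschitz constant $C_f$ of $f$.

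On $(y_1,y_2)$ the function $L=kR$ is harmonic. Since $K>K(y_2)$ there, (EqI) and (EqIII) give $1-k<L\le1$. Thus $(L'/s)'\ge rm/2$, while $L$ oscillates by at most $k$. This forces $\Delta^2\le C_1k$.

Since $K$ decreases, $\psi(z')-\psi(z)\le C_f\Delta$ for $y_1<z<z'<y_2$. By (3.1),
$$\frac{K'(y)}{s(y)}=\int_{y_1}^ym\psi=-\int_y^{y_2}m\psi .$$
If $\psi(y)\ge0$, then $\psi\ge-C_f\Delta$ in the first integral. If $\psi(y)<0$, then $\psi\le C_f\Delta$ in the second. In both cases
$$K'\ge-C_2\Delta^2\quad\text{on }(y_1,y_2). \tag{B.5}$$
Hence $J'\ge1-Ck$ everywhere.

If $Ck\ge1$ there is nothing more to prove. Otherwise $V=J/(1-Ck)$ is non-negative, $V'\ge1$, and $\mathcal LV\le0$ almost everywhere. Also $V'$ is locally Lipschitz, by (3.1) and because $K'=0$ on $\Gamma$. By Itô's formula, for any dividend process the sum of $e^{-rt}V(X_t)$ and the discounted dividends is a non-negative local supermartingale. So $V\ge U$.

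(2) By (1.1), $b-a=kg(b)/g'(b)$. Since $a<x^*<b\le B$, both $a$ and $b$ tend to $x^*$. By part 1, $U=g/g'(x^*)$ on $[0,x^*]$ and $U=x+w(x^*)$ afterwards. In particular $b-a\sim kU(x^*)$.

Put $\gamma=(r-\mu'(x^*))/\sigma^2(x^*)$. From (2.1) and $w'(x^*)=0$,
$$g'(x)/g'(x^*)=1+(\gamma+o(1))(x-x^*)^2\qquad(x\to x^*).$$
Let $\alpha=x^*-a$ and $\beta=b-x^*$. The second equation in (1.1) becomes
$$\beta^2=\tfrac13(\alpha^2-\alpha\beta+\beta^2)+o((\alpha+\beta)^2).$$
Equivalently, $2\beta-\alpha=o(\alpha+\beta)$. Hence $\beta\sim kU(x^*)/3$, and
$$g'(b)/g'(x^*)-1\sim\gamma k^2U(x^*)^2/9.$$
For $x\le x^*$ the claim follows from $U(x)-J(x)=U(x)(1-g'(x^*)/g'(b))$. For $x>x^*$ and small $k$,
$$U(x)-J(x)=w(x^*)-w(b)=\int_{x^*}^b\frac{gg''}{(g')^2}\sim U(x^*)\Big(\frac{g'(b)}{g'(x^*)}-1\Big).$$
This completes the proof. ∎

**Proof of Theorem 4.2.** Let $(K,L)$ and the equilibrium be those constructed in Theorem 3.6, and put $K_0=U-x$, which is non-decreasing. By Theorem 4.1 and (F2), $K\to K_0$ uniformly on bounded sets and $K'\to K_0'$ locally uniformly on $(0,\infty)$. Below, $k$ is small, and the positive constants $C,\varepsilon_j$ do not depend on $k$.

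Fix $\eta>0$ so small that:

- the intervals $[x_i-2\eta,c_i+\eta]$ are disjoint subsets of $(0,\infty)$, and $x_i+2\eta<c_i$;
- $f$ decreases strictly on $[x_i-2\eta,x_i+2\eta]$;
- $rK_0>f$ on $[x_i+\eta,c_i+\eta]$.

By the convergence and (B.3), $\psi\ge\varepsilon_1$ on $[x_i+\eta,c_i+\eta]$. By the convergence and (3.7), every $x>0$ outside $\bigcup_i(x_i-\eta,c_i+\eta)$ lies in $Z$.

We use the following observation for $x_i-2\eta\le z<z'\le c_i+\eta$.

> (O) If $(z,z')\subset\mathcal W$, $K'(z)\ge0$ and $\psi(z)\ge0$, then $K'>0$ on $(z,z']$.

Indeed, insert $\psi(y)=\psi(z)+f(z)-f(y)+r\int_z^yK'$ into (3.1). While $f$ decreases, this gives a Volterra equation for $K'$ with positive kernel and positive forcing. Afterwards $\psi\ge\varepsilon_1$.

*Step 1: the shape of $K$.* The set $\Gamma$ meets $(x_i+\eta,x_i+2\eta)$. Otherwise $K'/s$ would grow by a fixed amount on this interval, whereas $K'\to0$ on it.

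Let $b_i$ be the first point of $\Gamma$ after $x_i-\eta$, and let $y_i\le b_i$ be the first zero of $K'$ after $x_i-\eta$. Then $[x_i-2\eta,y_i)\subset Z$. We have $y_i<b_i$, since otherwise $K<K(b_i)$ on $[0,b_i)$, contrary to Lemma 3.4(2).

By (O) and $K'(b_i)=0$, we have $\psi<0$ at each point of $[x_i-2\eta,b_i)$ where $K'\ge0$. With (3.1), this gives $K'<0$ on $(y_i,b_i)$, and then $\psi(b_i)\ge0$.

If a component of $\mathcal W$ starts at $z\in[b_i,c_i+\eta)$, then $K'(z)=0$ and $K(z)\ge K(b_i)$, so $\psi(z)\ge0$. By (O) it extends beyond $c_i+\eta$. Therefore $\Gamma=\bigcup_i[b_i,e_i]$, with $e_N=\infty$. For $i<N$ we have $x_i+\eta<e_i<c_i+\eta$ and $K'>0$ on $(e_i,c_i+\eta]$. Since $\eta$ may be taken arbitrarily small, $b_i\to x_i$.

*Step 2: the levels $a_i$.* By Lemma 3.4(2), $P$ misses $[x_i-2\eta,b_i)$, so $L$ is harmonic there. Comparison with the harmonic function equal to $1$ at both ends bounds $L'(b_i-)$ from below by a positive constant. Also $|L''|\le C$ on this interval. Hence $L'\ge\varepsilon_2$ on $[b_i-\varepsilon_3,b_i)$ for some $\varepsilon_3<\eta$.

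It follows that some $a_i\in[b_i-k/\varepsilon_2,b_i)$ has $L(a_i)=1-k$. By (EqIII), $L>1-k$ on $(y_i,b_i)$, so $a_i\le y_i$. Now (B.5) gives $K(y_i)-K(b_i)\le Ck^3$.

*Step 3: $\Lambda=0$.* Any $x\in P\setminus\Gamma$ lies in $(e_i,c_i+\eta)$ for some $i<N$. Since $K'>0$ on that interval and $x\notin Z$,
$$K(x)\le\max_{j\le i}K(y_j)\le K(e_i)+Ck^3.$$
If $L(x)>1-k$, then $Q_x$ is carried by at most two points below $x$. It is then admissible for the agents just to the left of $x$, which contradicts (E3) and $K'(x)>0$. So $L(x)\le1-k$.

Since $L(e_i)=1$, (F2) yields $x-e_i\ge\varepsilon_4k$. Then (3.1) and $\psi\ge\varepsilon_1$ give $K(x)\ge K(e_i)+\varepsilon_5k^2$. This is impossible for small $k$, so $P=\Gamma$.

*Step 4: deterministic sizes.* Put $\lambda=K'(a_i)/L'(a_i)\ge0$, and note that $\lambda\to0$. On $[b_i-\varepsilon_3,y_i]$, the derivative of $K'/L'$ has the sign of $\psi L'-rLK'$, which is negative. On $(y_i,b_i)$ we have $K'<0$. So $a_i$ maximizes $K-\lambda L$ on $[b_i-\varepsilon_3,b_i]$.

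It also maximizes $K-\lambda L$ on $[0,b_i]$. Indeed, on $[0,b_i-\varepsilon_3]$ this function is at most $K_0(x_i-\varepsilon_3)+o(1)$, whereas its value at $a_i$ tends to $K_0(x_i)>K_0(x_i-\varepsilon_3)$.

Hence $K(b_i)=M(b_i)=K(a_i)$. Since $K$ is constant on $[b_i,e_i]$, the choice $Q_x=\delta_{a_i}$ satisfies (3.3) there. By Proposition 3.5, the resulting pure strategy is a mixed equilibrium, and so also a pure equilibrium. ∎
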